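# Which Binary Codes Are Best for Noiseless Simultaneous Energy and Information Transfer?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Constrained codes can protect a receiver from energy outage when it is powered by the signal it decodes. Consider noiseless on–off keying, a consumption of $B\in(0,1)$ pulse energies per bit, and an initially full buffer of size $E\ge B$. Tandon, Motani, and Varshney proved that sliding window constrained (SWC) codes, and subblock energy constrained (SEC) codes when $E\ge2B$, are at least as good as run-length limited (RLL) codes. Skip-sliding window (SSW) codes include all three classes. We find the exact buffer size, never more than one pulse energy, from which every SSW code is suboptimal. We also determine, to within one pulse energy, the buffer that an optimal code needs for a given rate. For each fixed $B$ and all sufficiently large $E$, we rank the four classes completely. The ranking is different for $B<1/2$, $B=1/2$, and $B>1/2$.

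## I. Introduction

We study a receiver that gains one unit of energy from each "1", gains nothing from a "0", and spends $B$ units per bit. It stores any surplus in a buffer of size $E$, which starts full. The *outage-constrained capacity* $\mathcal O$ of a class of codes is the largest noiseless rate of a member that never causes the buffer to underflow. In this paper, we compare the known classes with one another and with the best of all codes.

The tradeoff between rate and delivered energy was formulated by Varshney [4]. RLL codes were analyzed for this purpose in [5] and subblock codes in [6]. Efficient SWC and SEC encoders appear in [7]. The main result of Tandon, Motani, and Varshney [1, Thms. 5 and 6] is that $\mathcal O_{SWC}\ge\mathcal O_{RLL}$, and that $\mathcal O_{SEC}>\mathcal O_{RLL}$ for $E\ge2B$. They anticipated a further gain from the SSW codes of [2]. Wu, Tandon, Motani, and Varshney [3] later showed that SSW codes whose window is twice the skip can beat both SWC and SEC codes. To our knowledge, SSW codes are the strongest class analyzed in this model.

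The set of all outage-free sequences is a binary instance of the $(\sigma,\rho)$ constraint of Cruz [8], whose Gaussian version was studied by Jog and Anantharam [9]. It is also a bounded density shift [10]. We write $\mathcal O_{OPT}$ for its capacity.

Our contributions are the following.

- We give explicit bounds, one unit apart, on the buffer that an optimal code needs for a given rate (Sec. IV-A).
- For fixed $B$ and $E\to\infty$, we find the order of the rate loss of the best SSW code (Secs. IV-B and IV-C). For $B>1/2$ this code is eventually an SEC code. It needs a buffer of size $(4/\pi^2+o(1))E^2\ln E$ to match an optimal code with buffer $E$.
- The main results are in Sec. IV-D. For all $B$ and $E\ge B$, we decide whether RLL, SWC, or SSW codes are optimal. For fixed $B$ and sufficiently large $E$, we order all five capacities. In particular, the gain anticipated in [1] persists for large buffers exactly when $B\le1/2$.
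- We illustrate the gaps numerically (Sec. V).

## II. Constrained Sequences

Logarithms are natural, $h$ is the binary entropy function, and $\rho=1-B$. Constants in asymptotic notation may depend on $B$. A *code* is a set of one-sided infinite binary sequences. Its capacity is the exponential growth rate of the number of its length-$n$ prefixes.

### A. Skip-sliding window sequences

**Definition 1.** Let $1\le J\le L$ and $0\le Z<L$. The SSW code $S(L,J,Z)$ consists of the sequences having at most $Z$ zeros in each window of positions $iJ+1,\dots,iJ+L$, for $i\ge0$. Its capacity is $C(L,J,Z)$.

The prefixes of length $L+kJ$ are the codewords of [2] with minimum window weight $L-Z$. SWC codes have $J=1$, and SEC codes have $J=L$. The RLL codes of [1], with at least $d$ ones between zeros, are the codes $S(d+1,1,1)$.

### B. Safe sequences

Let $z(u)$ be the number of zeros in a word $u$, and put
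$$\delta(u)=z(u)-\rho|u|.$$
A zero contributes $B$ to $\delta$, and a one contributes $-\rho$.

**Definition 2.** For $E>0$, a word or sequence is *safe* if every factor (contiguous subword) $u$ has $\delta(u)\le E$. The code of all safe sequences is $\mathcal F$, and its capacity is $\mathcal O_{OPT}$.

### C. Properties of constrained sequences

The three propositions below are proved in the appendices. Let $Q(L,Z)=\Pr\{\mathrm{Bin}(L,1/2)>Z\}$.

**Proposition 1.** *We have*
$$C(L,J,Z)\le h(\min\{2Z/L,1/2\}),\tag{1}$$
$$\frac{Q(L,Z)}{2L}\le\ln2-C(L,J,Z)\le\frac{-\ln(1-Q(L,Z))}{J}.\tag{2}$$

The next proposition adapts a standard property of irreducible sofic shifts [11, Sec. 4.4].

**Proposition 2.** *Let $Y$ be an SSW code, and let $X$ be an SSW code or $\mathcal F$. If $Y\subsetneq X$, then $Y$ has strictly smaller capacity than $X$.*

The last proposition is needed only for $B=1/2$, where we use that $1.39>2\ln2$.

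**Proposition 3.** *For all sufficiently large even $T$, we have $\ln2-C(T,1,T/2)\ge1.39/T$.*

## III. Avoiding Energy Outage

We use the model of [1]. The energy level starts at $E$. At level $x$, a bit $b$ causes an outage if $x+b<B$, and otherwise moves the level to $\min\{x+b-B,E\}$.

By induction, until the first outage, $E-x$ is the largest value of $\delta$ over the suffixes of the received word, including the empty one. Thus a code is outage-free exactly when it is contained in $\mathcal F$.

We need two elementary lemmas on the code parameters. Outage of SSW codes is also the subject of [3], and we claim no priority for these conditions.

**Lemma 1.** *If $S(L,J,Z)$ is outage-free, then*
$$Z\le\rho L,\qquad BZ\le E,\qquad 2BZ-\rho(L-J)\le E.\tag{3}$$
*Moreover, writing $L=mJ+r$ with $0\le r<J$, one of the following holds:*

- *(I) $Z\le\rho mJ$;*
- *(II) $r>0$ and $Z+J-r\le\rho(m+1)J$.*

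*Proof:* One period of a safe periodic sequence must have $\delta\le0$. The code contains the repetition of $0^Z1^{L-Z}$, which gives the first two inequalities. For the third, choose an integer $a$ with $aJ\ge Z$. The sequence $1^{aJ-Z}0^Z1^{L-J}0^Z1^\infty$ is in the code, because no window meets both runs of zeros.

If $r=0$, then (I) is already proved. Otherwise, split each block of $J$ positions into a head of length $r$ and a tail of length $J-r$. A window contains $m+1$ consecutive heads and $m$ consecutive tails.

If $Z\le m(J-r)$, place $Z$ zeros in the first $m$ tails and repeat with period $mJ$. Otherwise, fill all tails with zeros, place $Z-m(J-r)$ zeros in the first $m+1$ heads, and repeat with period $(m+1)J$. Put ones in all other positions. Every window then has exactly $Z$ zeros. The condition $\delta\le0$ on a period is (I) in the first case and (II) in the second. ∎

**Lemma 2.** *Let $Z\le\rho L$. Then $S(L,J,Z)$ is outage-free in each of these cases:*

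- *(a) $J=1$ and $BZ\le E$;*
- *(b) $J=L$ and $2BZ\le E$;*
- *(c) $B\le1/2$, $L=\ell J$ with an integer $\ell\ge1/B$, and $BZ\le E$.*

*Proof:* Cases (a) and (b) are in [1, Thms. 3 and 4].

In case (c), any $\ell$ consecutive $J$-blocks have at most $Z$ zeros. A factor inside one block has $\delta\le BZ$. Any other factor $u$ meets $k+2$ blocks and contains the inner $k$, for some $k\ge0$. Let $x$ count the zeros in all $k+2$ blocks and $y$ those in the inner blocks. Then
$$\delta(u)\le Bx+\rho y-\rho kJ.$$

Write $k=a\ell+b$ with $0\le b<\ell$. If $b\le\ell-2$, then $x\le(a+1)Z$ and $y\le aZ+bJ$. Hence $\delta(u)\le BZ+a(Z-\rho L)\le BZ$.

If $b=\ell-1$, then $x+y\le2(a+1)Z$ and $y\le(a+1)Z$. Since $Bx+\rho y=B(x+y)+(\rho-B)y$ and $\rho\ge B$,
$$\delta(u)\le(a+1)(Z-\rho L)+\rho J\le Z-\rho(L-J)\le Z/\ell\le BZ.\qquad∎$$

## IV. Outage-Constrained Capacity

Assume $E\ge B$, since otherwise no zero can be sent. For a class $X$ of codes, let $\mathcal O_X$ be the supremum of the capacities of its outage-free members. Put
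$$H=h(\max\{B,1/2\}),\qquad\Delta_X=H-\mathcal O_X.$$
Here $H$ is the upper bound of [1], and we call $\Delta_X$ the *loss*. From [1], $\mathcal O_{RLL}=C(\lceil1/\rho\rceil,1,1)$, which is positive and independent of $E$.

By (1) and (3), only finitely many outage-free triples $(L,J,Z)$ have capacity above a given positive number. Hence each supremum is attained. For $E\ge2B$, a best SWC, SEC, or SSW code has capacity at least $\mathcal O_{RLL}$ by [1]. So (1) and (3) show that it satisfies
$$Z\ge1,\qquad L=O(E).\tag{4}$$

### A. Optimal codes

Let $\psi(s)=e^{Bs}+e^{-\rho s}$. This convex function has $\psi(0)=2$, and it attains its minimum $e^{h(B)}$ at $s=\ln(\rho/B)$. For each rate $0<R<H$, we define a number $W(R)$ and a function $g$.

If $R<h(B)$, let $\theta\in(0,\pi)$ solve
$$R=\ln\sin\theta-B\ln\sin B\theta-\rho\ln\sin\rho\theta.\tag{5}$$
Recall that $\ln(\sin x/x)=-\sum_{k\ge1}c_kx^{2k}$, with $c_k>0$ and $c_1=1/6$. The right side of (5) therefore equals
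$$h(B)-\sum_{k\ge1}c_k(1-B^{2k+1}-\rho^{2k+1})\theta^{2k}=h(B)-\tfrac12B\rho\,\theta^2+O(\theta^4).\tag{6}$$
It decreases from $h(B)$ to $-\infty$, so $\theta$ exists and is unique. Set
$$a=\ln\frac{\sin B\theta}{\sin\rho\theta},\qquad g(x)=e^{ax}\sin\theta x,\qquad W(R)=\frac{\pi/2+\arctan(a/\theta)}{\theta}.$$

If $R\ge h(B)$, which requires $B<1/2$, let $0<s_1\le s_2$ be the real roots of $\psi(s)=e^R$. Set
$$g(x)=e^{-s_1x}-e^{-s_2x},\qquad W(R)=\frac{\ln(s_2/s_1)}{s_2-s_1}.$$
For a double root, use $g(x)=xe^{-s_1x}$ and $W(R)=1/s_1$ instead.

**Theorem 1.** *Let $0<B<1$ and $0<R<H$. If $E\ge W(R)$, then $\mathcal O_{OPT}\ge R$. If $E\le W(R)-1$, then $\mathcal O_{OPT}\le R$.*

Exponential test functions for random walks go back to Wald [12]. Sinusoidal ones, and the resulting inverse-square loss, are familiar from Chien's analysis of dc-free codes [13].

*Proof:* Write $W=W(R)$. When $R<h(B)$, the choice of $a$ makes $\psi(-a\pm i\theta)$ real and equal to $e^{-aB}\sin\theta/\sin\rho\theta=e^R$. Hence in every case
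$$g(x-B)+g(x+\rho)=e^Rg(x).\tag{7}$$
Also $g\le0$ on $[-1,0]$ and $g(0)=0$. Differentiation shows that $g$ increases strictly on $[0,W]$ and decreases on $[W,W+1]$.

For the first claim, it suffices to take $E=W$. Give a safe word that ends at level $x$ the weight $g(x)$. Its safe one-bit extensions have total weight
$$g(\min\{x+\rho,W\})+g(x-B)\mathbf 1\{x\ge B\}\ge e^Rg(x).$$
The empty word has the largest possible weight, $g(W)$. So there are at least $e^{nR}$ safe words of length $n$.

For the second claim, use the weight $f(x)=g(x+B)$, which is nonnegative and increasing on $[-B,E+\rho]$. By (7),
$$f(\min\{x+\rho,E\})+f(x-B)\mathbf 1\{x\ge B\}\le e^Rf(x).$$
Each safe word has weight at least $g(B)>0$. So there are at most $e^{nR}g(W)/g(B)$ safe words of length $n$. ∎

**Corollary 1.** *For every $E$ we have $\mathcal O_{OPT}<H$. For fixed $B$ and $E\to\infty$,*
$$\Delta_{OPT}=\begin{cases}\pi^2B\rho/(2E^2)+O(E^{-3}),&B>1/2,\\ \pi^2/(32E^2)+O(E^{-3}),&B=1/2,\\ \Theta(e^{-s_*E}),&B<1/2,\end{cases}$$
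*where $s_*$ is the positive root of $\psi(s)=2$.*

*Proof:* Let $R\uparrow H$. If $B>1/2$, then $\theta\to0$ and $a\to\ln(B/\rho)>0$, so $W=\pi/\theta+O(1)$. If $B=1/2$, then $W=\pi/(2\theta)$. In both cases (6) gives $H-R$ in terms of $W$.

If $B<1/2$, then $s_1=\Theta(H-R)$ and $s_2=s_*+O(s_1)$. Thus $s_1W\to0$, and $s_1=s_2e^{-(s_2-s_1)W}=\Theta(e^{-s_*W})$.

In each case $W$ is continuous near $H$ and tends to infinity, so $\mathcal O_{OPT}<H$ by Theorem 1. For large $E$, apply that theorem at rates with $W(R)=E$ and $W(R)=E+1$. ∎

### B. Window codes with $B>1/2$

**Theorem 2.** *Fix $B>1/2$. For all sufficiently large $E$, every best outage-free SSW code has $J=L>1$. Moreover, as $E\to\infty$,*
$$\Delta_{SSW}=\Delta_{SEC}=\frac{B\rho}{E}\Big[\ln(\pi E)+2\ln(2-1/B)+o(1)\Big].\tag{8}$$

*Proof:* Put $\gamma=\ln(B/\rho)>0$. Expectations in this proof refer to independent bits that are zero with probability $\rho$. A word $u$ has probability $e^{-|u|H-\gamma\delta(u)}$. So any set $A$ of length-$n$ words satisfies
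$$|A|=e^{nH}\,\mathbb E\big[e^{\gamma\delta}\,\mathbf 1_A\big].\tag{9}$$

Let $\beta(k)\sim(2\pi B\rho k)^{-1/2}$ be the largest point probability of $\mathrm{Bin}(k,\rho)$. If $V$ is a constant minus such a binomial variable and $\eta>0$, summing a geometric series gives
$$\mathbb E\big[e^{-\eta V}\mathbf 1\{V\ge0\}\big]\le\beta(k)/(1-e^{-\eta}).\tag{10}$$

Define $G(x)=\frac12\ln(2\pi B\rho x)+\ln(1-e^{-\gamma})$ and $N_0=E/(2B\rho)$. The right side of (8) is $(G(N_0)+o(1))/N_0$.

*Step 1: a good SEC code.* Fix $\varepsilon>0$. The integers $L$ with $\rho L-\lfloor\rho L\rfloor\le\varepsilon$ have bounded gaps, whether $\rho$ is rational or irrational. Take the largest such $L\le N_0$, and let $Z=\lfloor\rho L\rfloor$. Then $S(L,L,Z)$ is outage-free by Lemma 2. By (9) and the local limit theorem for the binomial law, $L$ times its loss is
$$-\ln\sum_{i\ge0}e^{-\gamma(\rho L-Z+i)}\Pr\{\mathrm{Bin}(L,\rho)=Z-i\}\le G(L)+\gamma\varepsilon+o(1).$$

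From now on, let $S(L,J,Z)$ be any best SSW code, with loss $\Delta$. Since $\varepsilon$ was arbitrary,
$$\Delta\le\Delta_{SEC}\le\frac{G(N_0)+o(1)}{N_0}=(1+o(1))\frac{B\rho\ln E}{E}.\tag{11}$$
By Corollary 1, a fixed code that is outage-free for some buffer has positive loss. Hence $L\to\infty$.

*Step 2: the window is close to a multiple of the skip.* Following the two cases of Lemma 1, define
$$\begin{array}{lllll}\text{(I)}&\ell=m,&N=\ell J,&\nu=L-N,&t=\rho N-Z,\\ \text{(II)}&\ell=m+1,&N=\ell J,&\nu=N-L,&t=\rho N-Z-\nu.\end{array}$$
In both cases $t\ge0$, $0\le\nu<J$, and $N>L/2\to\infty$. Cut the sequence into frames $u_1,u_2,\dots$ of length $N$. A window starts at the beginning of each frame.

In case (II), a frame is a window followed by $\nu$ bits. By (9), the number of possible frames is at most
$$e^{LH+\gamma(Z-\rho L)}2^\nu=e^{NH-\gamma t}(2\rho)^\nu,$$
where we used $H+\gamma B=-\ln\rho$. Hence $N\Delta\ge\gamma t+\nu\ln(1/(2\rho))$, and $2\rho<1$.

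In case (I), let $v_j$ be the first $\nu$ bits of $u_j$. Since $u_jv_{j+1}$ is a window,
$$V_j:=-\delta(u_j)-z(v_{j+1})\ge t.$$
By (9), up to a factor independent of $n$, the number of prefixes $u_1\cdots u_nv_{n+1}$ is at most
$$e^{nNH}\,\mathbb E\prod_{j=1}^ne^{-\gamma V_j}\,e^{-\gamma z(v_{j+1})}\,\mathbf 1\{V_j\ge t\}.\tag{12}$$
We have $\mathbb E\,e^{-\gamma z(v_j)}=\mu^\nu$, where $\mu=B+\rho e^{-\gamma}<1$. Hence $N\Delta\ge\gamma t+\nu\ln(1/\mu)$.

In either case $t+\nu=O(N\Delta)=o(N)$. Together with $Z\le E/B$, this gives
$$N\le(1+o(1))E/(B\rho).\tag{13}$$
Then (11) gives $N\Delta=O(\ln E)$, and so
$$Z=\rho N+O(\ln E),\qquad L=N+O(\ln E).\tag{14}$$

*Step 3: $\ell=1$.* Since $t\ge0$, any $\ell$ consecutive $J$-blocks of a code sequence have $\delta\le0$. Suppose that $\ell\ge2$, and let $k=\min\{\ell,3\}$. Cut every frame in the same way into $k$ segments, each made of whole $J$-blocks and of length at least $N/5$.

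Let $U_i$ be the value of $-\delta$ on segments $i-k+1,\dots,i$ together. These form $\ell$ consecutive blocks, so $U_i\ge0$. On the first $n$ segments, $\delta$ equals $-\frac1k\sum_{i=k}^nU_i$, up to a term bounded independently of $n$.

Insert this in (9). Conditionally on the earlier segments, (10) with $\eta=\gamma/k$ bounds the factor belonging to each $U_i$ by $O(N^{-1/2})$. There are $k$ factors per frame, so
$$\Delta\ge\frac{(k/2)\ln N-K}{N}\tag{15}$$
for a constant $K$ depending only on $B$. The right side decreases in $N$ for large $N$.

If $\ell\ge3$, then (13) and (15) give $\Delta\ge(\frac32-o(1))B\rho\ln E/E$. This contradicts (11).

If $\ell=2$, then (14) and the last inequality of (3) give $\rho(2B-\frac12)N\le E+O(\ln E)$. By (15),
$$\Delta\ge(1-o(1))\,\rho\,(2B-\tfrac12)\ln E/E.$$
This also contradicts (11), because $2B-\frac12>B$. Thus $\ell=1$ for large $E$.

*Step 4: $\nu=0$.* Since $\ell=1$, we are in case (I), with $N=J$ and $\nu=L-J$. By (3) and (14), $N\le N_0+O(\ln E)$.

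In (12), condition on all the $v_j$. The $V_j$ become independent, and each is a constant minus a $\mathrm{Bin}(N-\nu,\rho)$ variable. Since $\nu=o(N)$, (10) gives
$$N\Delta\ge G(N)+\nu\ln(1/\mu)-o(1).$$
For bounded $c$, the function $(G(x)+c)/x$ decreases for large $x$. Therefore
$$\Delta\ge\frac{G(N_0)+\min\{\nu,1\}\ln(1/\mu)-o(1)}{N_0}.$$
Comparison with (11) forces $\nu=0$ for large $E$. So $J=L$, and (8) follows. ∎

### C. Window codes with $B\le1/2$

**Theorem 3.** *Fix $B<1/2$ and let $\kappa=(\ln2-h(B))/(B\rho)$. Then $0<\kappa<s_*$, and as $E\to\infty$,*
$$\Delta_{SEC}=\Theta\big(E^{-3/2}e^{-\kappa E/2}\big),\quad\Delta_{SWC}=\Theta\big(E^{-1/2}e^{-\kappa E}\big),\quad\Delta_{SSW}=\Theta\big(E^{-3/2}e^{-\kappa E}\big).$$

*Proof:* Suppose that $Z\ge1$ and $0\le\rho L-Z=O(1)$. Stirling's formula and the geometric decay of the binomial tail show that $Q(L,Z)$ and $\Pr\{\mathrm{Bin}(L,1/2)=Z+1\}$ are both
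$$\Theta\big(Z^{-1/2}e^{-\kappa BZ}\big).\tag{16}$$

The upper bounds on the losses follow from (2) and (16), applied to these codes, which are outage-free by Lemma 2:

- SEC: $Z=\lfloor E/(2B)\rfloor$ and $J=L=\lceil Z/\rho\rceil$.
- SWC: $Z=\lfloor E/B\rfloor$, $L=\lceil Z/\rho\rceil$, and $J=1$.
- SSW: $\ell=\lceil1/B\rceil$, $J=\lfloor E/(\ell B\rho)\rfloor$, $L=\ell J$, and $Z=\lfloor\rho L\rfloor$.

For the lower bounds, take a best code in the class. Put $T=\lceil Z/\rho\rceil\le L$ and $p=\Pr\{\mathrm{Bin}(T,1/2)=Z+1\}$. By (2), the loss is at least $p/(2L)$. By (3), $Z\le E/B$, and $Z\le E/(2B)$ for SEC codes. Together with (4) and (16), this settles SEC and SSW codes.

A best SWC code is contained in $S(T,1,Z)$. Among $2T$ fair bits, let $X$ count the length-$T$ windows with exactly $Z+1$ zeros. Then $\mathbb EX=(T+1)p$.

Condition on one window having $Z+1$ zeros. The window $k$ places later has the same count only if the $k$ departing bits and the $k$ arriving bits have equally many zeros. The departing bits are drawn without replacement from a population whose fraction of zeros exceeds $\rho$. The arriving bits are fair.

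Hoeffding's inequality [14] bounds the probability of a one-sided deviation $k\varepsilon$ from the mean by $e^{-2k\varepsilon^2}$, with or without replacement. So the conditional probability is at most $2e^{-k(\rho-1/2)^2/2}$. Summing over $k$ gives $\mathbb EX^2=O(\mathbb EX)$, and hence
$$\Pr\{X>0\}\ge(\mathbb EX)^2/\mathbb EX^2=\Omega(Tp).$$
Applying this to disjoint stretches of $2T$ bits gives $\Delta_{SWC}=\Omega(p)$, as required.

It remains to prove $\psi(\kappa)<2$, which implies $\kappa<s_*$. We have
$$\ln\psi(\kappa)=\max_{0\le x\le1}\,[h(x)+\kappa(x-\rho)].$$
For $x\le\rho$ the bracket is below $\ln2$. For $x>\rho$, convexity of $\ln2-h$ gives
$$\ln2-h(x)\ge\kappa B\rho\,\frac{x-1/2}{\rho-1/2}>\kappa Bx\ge\kappa(x-\rho).\qquad∎$$

**Theorem 4.** *Let $B=1/2$. For all sufficiently large $E$,*
$$\Delta_{SSW}<\Delta_{SEC}\le\frac{\ln2}{2\lfloor E\rfloor}<\frac{1.39}{4E}\le\Delta_{SWC}.$$
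*Moreover, $\Delta_{SSW}=\Theta(1/E)$ as $E\to\infty$.*

*Proof:* Let $S(L,L,Z)$ be a best SEC code. It is properly contained in $S(2L,L,2Z)$, as the sequence $0^{2Z}1^\infty$ shows. The larger code is of the type used in [3], and it is outage-free by Lemma 2(c). Proposition 2 gives the first inequality.

The second follows from (2), applied to $S(2Z,2Z,Z)$ with $Z=\lfloor E\rfloor$, since $Q(2Z,Z)\le1/2$. The third holds because $2\ln2<1.39$.

By (3), a best SWC code is contained in some $S(2Z,1,Z)$ with $1\le Z\le2E$. For $Z$ above an absolute constant, Proposition 3 gives a loss of at least $1.39/(4E)$. For the remaining $Z$, (2) bounds the loss away from zero.

Finally, $Z\le L/2$ implies $Q(L,Z)\ge1/4$. So (2) and (4) give $\Delta_{SSW}=\Omega(1/E)$. ∎

### D. Comparing outage-constrained capacities

We can now state the two main results. The first holds for every buffer size $E\ge B$. Define
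$$E_1=2-\rho\lceil1/\rho\rceil,\qquad E_0=\begin{cases}B\lfloor1/B\rfloor,&B\le1/2,\\E_1,&B>1/2.\end{cases}$$
Note that $E_0\le1$ and $E_1\le2B$.

**Theorem 5.** *Let $0<B<1$ and $E\ge B$.*

- *(a) $\mathcal O_{RLL}=\mathcal O_{OPT}$ if and only if $E<E_1$.*
- *(b) If $E<E_0$, then $\mathcal O_{SWC}=\mathcal O_{SSW}=\mathcal O_{OPT}$. If $E\ge E_0$, then $\mathcal O_{SSW}<\mathcal O_{OPT}$.*
- *(c) $\mathcal O_{SWC}>\mathcal O_{RLL}$ if and only if $E\ge2B$.*

*In particular, every RLL, SWC, SEC, and SSW code is strictly suboptimal when $E\ge1$.*

*Proof:* Let $k=\lfloor E/B\rfloor$, $T=\lceil k/\rho\rceil$, and $w=T-k=\lceil kB/\rho\rceil$. By Lemma 2, $S(T,1,k)\subseteq\mathcal F$. We claim that $\mathcal O_{SSW}=\mathcal O_{OPT}$ exactly when $S(T,1,k)=\mathcal F$.

One direction is clear. For the other, Proposition 2 shows that a best code $S(L,J,Z)$ must equal $\mathcal F$. Since $0^k1^\infty$ is safe, $Z\ge k$. Then (3) gives $Z=k$ and $L\ge T$. Every shift of a safe sequence is safe, so every length-$L$ factor of a safe sequence has at most $k$ zeros. Hence $\mathcal F\subseteq S(T,1,k)$, which proves the claim.

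There are three cases.

1. Let $k=1$. The two codes coincide exactly when all words $01^j0$ with $j\le T-2$ are unsafe. This means $E<2-\rho T=E_1$.
2. Let $k\ge2$ and $w=1$, where $w=1$ is equivalent to $(k+1)B\le1$. Then $S(T,1,k)$ forbids only $0^{k+1}$, which is unsafe. So the codes coincide.
3. Let $k\ge2$ and $w\ge2$. Then $(w-1)\rho\ge w\rho/2\ge kB/2\ge B$, so $0^k1^{w-1}0$ is safe. This word has length $T$ and $k+1$ zeros, so the codes differ.

For $B>1/2$, case 2 cannot occur, and the codes coincide exactly when $E<E_1$. For $B\le1/2$ we have $E_1=2B$. Cases 1 and 2 then combine into the condition $k+1\le\lfloor1/B\rfloor$, which is $E<E_0$. This proves (b).

By Proposition 2, the best RLL code is optimal exactly when it equals $\mathcal F$. This requires $00$ to be unsafe, so $k=1$, and case 1 gives (a).

For (c), if $E<2B$, then (3) gives $Z\le1$, so SWC codes offer nothing beyond RLL codes. If $E\ge2B$, put $T_1=\lceil1/\rho\rceil$. The outage-free code $S(2T_1,1,2)$ properly contains the best RLL code $S(T_1,1,1)$, and Proposition 2 applies. ∎

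**Theorem 6.** *For every $B\in(0,1)$ there is a finite $E^*(B)$ such that, for all $E\ge E^*(B)$,*
$$\begin{aligned}\mathcal O_{RLL}<\mathcal O_{SEC}<\mathcal O_{SWC}<\mathcal O_{SSW}<\mathcal O_{OPT}&\qquad\text{if }B<1/2,\\ \mathcal O_{RLL}<\mathcal O_{SWC}<\mathcal O_{SEC}<\mathcal O_{SSW}<\mathcal O_{OPT}&\qquad\text{if }B=1/2,\\ \mathcal O_{RLL}<\mathcal O_{SWC}<\mathcal O_{SEC}=\mathcal O_{SSW}<\mathcal O_{OPT}&\qquad\text{if }B>1/2.\end{aligned}$$

*Proof:* The leftmost inequalities follow from [1, Thm. 6] and Theorem 5(c). The rightmost follow from Theorem 5(b). The middle relations follow from Theorems 3, 4, and 2, respectively. In the last line, $\mathcal O_{SWC}$ is attained by a code with $J=1$, and by Theorem 2 this is not a best SSW code. ∎

The last gap in each line can be expressed as a cost in storage. Let $E'$ be the least buffer size at which SSW codes reach the optimal rate for buffer $E$. For fixed $B$ and $E\to\infty$, comparing Corollary 1 with Theorems 2–4 gives
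$$E'=\begin{cases}(s_*/\kappa+o(1))\,E,&B<1/2,\\ \Theta(E^2),&B=1/2,\\ (4/\pi^2+o(1))\,E^2\ln E,&B>1/2.\end{cases}$$

## V. Numerical Results

The table gives rates in bits per channel use for $E=10$. The SEC codes are those selected by the rule in [1], namely $S(20,20,10)$ and $S(20,20,8)$. The bounds on $\mathcal O_{OPT}$ come from Theorem 1. We used $\theta=\pi/20$ and $\pi/22$ in the first row, and $\theta=0.258$ and $0.237$ in the second.

| $B$ | $\mathcal O_{RLL}$ | SEC code | $\mathcal O_{OPT}$ | $H$ |
|---|---|---|---|---|
| 0.5 | 0.694 | 0.962 | 0.995 to 0.997 | 1 |
| 0.6 | 0.551 | 0.900 | 0.959 to 0.962 | 0.971 |

For $B=0.6$, the choice $\theta=0.63$ gives a rate of about $0.901$ bits and $W<3.4$. An optimal code therefore exceeds the rate of the listed SEC code with roughly a third of the buffer.

## VI. Reflections

In the noiseless model, RLL codes are optimal only for $E<E_1$, and no SSW code is optimal once the buffer can hold one pulse. For large buffers, the choice among window codes depends on $B$. A skip strictly between $1$ and $L$ is best for $B\le1/2$, while disjoint subblocks are best for $B>1/2$.

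We have not made $E^*(B)$ explicit, and Theorem 6 says nothing about the ranking at moderate buffer sizes. For $B\ge1/2$, we bounded the SWC loss only as far as the ranking requires. We also leave open the leading constant of $\Delta_{SSW}$ at $B=1/2$ and the corresponding comparison on noisy channels.

## Appendix A: Proof of Proposition 1

Let $N=\lfloor L/J\rfloor J>L/2$. Each successive block of $N$ bits lies in a window, so it has at most $Z$ zeros. There are at most $e^{Nh(\min\{Z/N,1/2\})}$ such blocks, which gives (1).

For fair bits, $\ln2-C(L,J,Z)$ is the exponential decay rate of the probability that no window is violated. Windows spaced $\lceil L/J\rceil J\le2L$ apart are independent, which gives the lower bound in (2). Harris's inequality [15] states that increasing events of independent bits are positively correlated. The event that a window is satisfied is increasing, and there is one window per $J$ bits. This gives the upper bound. ∎

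## Appendix B: Proof of Proposition 2

Let $P$ be a common multiple of the skips involved. Take a sequence $x\in X\setminus Y$ and a prefix $u$ of $x$ that contains a violated window of $Y$, with $|u|$ divisible by $P$. Let $r$ be a multiple of $P$ that exceeds the window length of $X$, or that exceeds $E/\rho$ if $X=\mathcal F$. Put $v=1^ru1^r$ and $K=|v|$. Divide the positions into consecutive slots of length $K$. No sequence of $Y$ has $v$ in a slot.

Overwriting any set of slots of a sequence of $Y$ by $v$ gives a sequence of $X$, for the following reasons.

- Let $X$ be an SSW code. A window that meets an inserted copy of $u$ has only ones outside that copy, so it has no more zeros than some window of $x$. In any other window, bits have only been changed to ones.
- Let $X=\mathcal F$. The buffer is full at the start of each inserted $u$ and at the end of each overwritten slot. Both $u$ and the untouched stretches are safe.

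Consider prefixes made of $M$ slots. The set $A$ of overwritten slots can be read from the result, and each result has at most $2^{K|A|}$ preimages. Summing over $A$, we find that $X$ has at least $(1+2^{-K})^M$ times as many prefixes as $Y$. The capacities therefore differ by at least $K^{-1}\ln(1+2^{-K})$. ∎

## Appendix C: Proof of Proposition 3

We cut the sequence into nonintersecting paths, an idea due to Shepp [16] and Naus [17]. Let $P_n$ be the probability that $nT$ fair bits satisfy the constraint, where $n\ge2$. Let $S_k$ be half the difference between the numbers of ones and zeros among the first $k$ bits. The constraint says that $S_{k+T}\ge S_k$.

Equivalently, the $n$ paths $k\mapsto S_{jT+k}+j$, for $0\le k\le T$ and $0\le j<n$, are strictly ordered. Put $y_j=S_{jT}+j\in\mathbb Z$. Path $j$ runs from $y_j$ to $y_{j+1}-1$.

The Karlin–McGregor formula [18] expresses the probability that independent simple walks join ordered endpoints without meeting as the determinant of their transition probabilities. With $p(k)=2^{-T}\binom T{T/2+k}$, it gives
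$$P_n=\sum_{0=y_0<\dots<y_n}\det\big[p(y_{j+1}-1-y_l)\big]_{0\le l,j<n}.\tag{17}$$

Fix $t>0$ and let $\varphi(\theta)=\cosh^T((t+i\theta)/2)$, which never vanishes. Then
$$p(k)e^{tk}=\frac1{2\pi}\int_{-\pi}^\pi\varphi(\theta)e^{-ik\theta}\,d\theta.$$
For a finite set $x\subset\mathbb Z$, let $\Gamma(x)\ge0$ be the Gram determinant of the functions $e^{ix_l\theta}$ in $L^2([-\pi,\pi],|\varphi|\,d\theta/2\pi)$. It is invariant under translation of $x$.

Apply the Cauchy–Schwarz inequality $|\det\langle f_l,g_j\rangle|^2\le\det\langle f_l,f_j\rangle\det\langle g_l,g_j\rangle$ to
$$f_l=e^{iy_l\theta}\varphi/|\varphi|,\qquad g_j=e^{i(y_{j+1}-1)\theta}.$$
The determinant $\det\langle f_l,g_j\rangle$ is $e^{t(y_n-n)}$ times the determinant in (17). So the latter is at most
$$\tfrac12\,e^{t(n-y_n)}\big[\Gamma(y_0,\dots,y_{n-1})+\Gamma(y_1,\dots,y_n)\big].$$
Sum over the last gap in the first term and over the first gap in the second. For any $\zeta>0$, this yields
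$$P_n\le\frac{e^{tn}}{e^t-1}\sum_{0=x_1<\dots<x_n}e^{-tx_n}\Gamma(x)\le\frac{e^{tn}\zeta^{-n}}{e^t-1}\sum_{M\ge0}e^{-tM}D_{M+1},\tag{18}$$
where $D_{M+1}=\sum_{x\subseteq\{0,\dots,M\}}\zeta^{|x|}\Gamma(x)$.

By expansion in principal minors, $D_M$ is the Toeplitz determinant of order $M$ with the positive continuous symbol $1+\zeta|\varphi|$. Szegő's limit theorem [19] states that
$$\frac1M\ln D_M\to I:=\frac1{2\pi}\int_{-\pi}^\pi\ln(1+\zeta|\varphi|)\,d\theta.$$
If $I<t$, the last series in (18) converges, and letting $n\to\infty$ gives
$$T\,[\ln2-C(T,1,T/2)]\ge\ln\zeta-t.\tag{19}$$

Choose $t=2.97/\sqrt T$ and $\ln\zeta=1.395$, so that $\ln\zeta+2.97^2/8<5/2$. We have
$$|\varphi|=\big(\cosh^2(t/2)-\sin^2(\theta/2)\big)^{T/2}.$$
Substitute $\theta=2v/\sqrt T$. Then $|\varphi|\to e^{2.97^2/8-v^2/2}$, with a Gaussian upper bound that is uniform in $T$. By dominated convergence,
$$\limsup_{T\to\infty}\sqrt T\,I\le\frac2\pi\int_0^\infty\ln(1+e^{u})\,dv,\qquad u=\frac{5-v^2}2.$$

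Write $\ln(1+e^u)=\max\{u,0\}+\ln(1+e^{-|u|})$. The first term integrates to $5\sqrt5/3<3.727$. For the second, use $\int_0^\infty\ln(1+e^{-s})\,ds=\pi^2/12$ and split the range into three parts.

- On $[0,1]$ we have $u\ge2$, so the contribution is at most $e^{-2}<0.136$.
- On $[1,\sqrt5]$ we have $u\ge c(\sqrt5-v)$ with $c=(1+\sqrt5)/2$. The contribution is at most $c^{-1}\int_0^2\ln(1+e^{-s})\,ds\le c^{-1}(\pi^2/12-e^{-2}+e^{-4}/4)<0.428$.
- On $[\sqrt5,\infty)$ we have $|u|\ge\sqrt5(v-\sqrt5)$, so the contribution is at most $\pi^2/(12\sqrt5)<0.368$.

The integral is therefore below $4.66$, and $(2/\pi)\cdot4.66<2.97$. Thus $I<t$ for large $T$, and (19) proves the proposition. ∎
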